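# Recycling reorthogonalizations in the modified Gram–Schmidt algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a modified Gram–Schmidt algorithm in which each reorthogonalization is reused to correct later columns. Let $A$ be $m\times n$, with columns of norm at most one and singular values $\sigma_1\le\dots\le\sigma_n$. Let $u$ be the unit round-off and $\tau\ge1$ a parameter. If $\tau^2mn^2\log(2n)\,u/\sigma_1$ is below an absolute constant, then the loss of orthogonality is $O(\tau mn\log(2n)\,u)$, and the number $k$ of reorthogonalized columns satisfies $\sigma_1\cdots\sigma_k\le(3/\tau)^k$. For small $u$ and worst-case rounding errors, this count is sharp within a class of column-by-column methods, up to multiplying $\tau$ by a polynomial in $n$. For large $n$ and small $u$, we give matrices on which a bounded number of recycled reorthogonalizations reaches an accuracy for which any conventional criterion must select 99% of the columns. For numerically nonsingular matrices, we also lower the bound of Giraud and Langou for their $L$-criterion by a factor of order $n$, and prove that this criterion is robust for classical Gram–Schmidt.

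## Introduction

Let $A=(a_1,\dots,a_n)$ be a real $m\times n$ matrix of rank $n\ge2$. The modified Gram–Schmidt algorithm (MGS) builds a factorization $A=QR$ one column at a time. Given $Q=(q_1,\dots,q_p)$ and a vector $v$, its basic operation is the *sweep* $(w,r)=\mathrm{sweep}(Q,v)$:
$$v_1=v,\qquad r_i=q_i^Tv_i,\quad v_{i+1}=v_i-q_ir_i\quad(i=1,\dots,p),\qquad w=v_{p+1}.$$
MGS sweeps each column once and normalizes the result. It can lose orthogonality in proportion to the condition number $\kappa(A)$ [4]. The algorithm MGS2 sweeps each column twice, which restores orthogonality at double the cost. Selective reorthogonalization sweeps only some columns twice. The traditional $K$-criterion (see [5]) omits the second sweep when $\|a_j\|\le K\|w\|$.

Giraud and Langou [7] exhibited failures of this test and proposed the $L$-criterion, $\|r\|_1\le L\|w\|$. Their main theorem covers the square-root-free forms of MGS2 and of the resulting algorithm MGS2($L$). For $0<L<1$ it states that
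$$\frac{10n^{5/2}(4.5m+2)}{L(1-L)}\,u\,\kappa(A)\le1\quad\Longrightarrow\quad\|I-Q^TQ\|\le\frac{2.61}{1-L}\,n^{3/2}(n+1+2.5m)\,u .$$
Classical Gram–Schmidt (CGS) with two passes on every column was analyzed in [8]. Barlow and Smoktunowicz [2] improved that analysis, obtaining a first-order bound $O(mnu)$ under a condition on the diagonal of $R$ alone.

None of these results guarantees that any second sweep is saved. The closest work in that direction is by Giraud, Gratton, and Langou [6]. They repair the output of MGS by a low-rank update, whose rank is governed by the small singular values. Their repair takes place after the factorization and changes columns already computed. We know of no earlier count in terms of singular values for a method that fixes $q_j$ before reading $a_{j+1}$.

The goal of this paper is to add such a count to the theorem of [7], while also weakening its assumption and lowering its bound. A second sweep measures the loss of orthogonality among the earlier vectors, and our algorithm MGS2R($\tau$) keeps this measurement for later use. For fixed $L$ and $\tau$, the results compare as follows, up to constants.

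| Algorithm | Must be small | Loss of orthogonality | Number $k$ of second sweeps |
|---|---|---|---|
| MGS2($L$), [7] | $mn^{5/2}u\,\kappa(A)$ | $mn^{3/2}u$ | no bound |
| MGS2R($\tau$), Theorem 1.1 | $mn^2\log(2n)\,u/\sigma_1$ | $mn\log(2n)\,u$ | $\sigma_1\cdots\sigma_k\le(3/\tau)^k$ |
| MGS2($L$), Theorem 2.1 | $mnu/\sigma_1$ | $mn^{1/2}u$ | no bound |
| CGS2($L$), Theorem 4.1 | $mn^2u/\sigma_1$ | $mnu$ | no bound |

Section 1 proves the main theorem. Sections 1.3–1.4 analyze one sweep, sections 1.5–1.9 contain an induction on the columns, and section 1.10 counts the reorthogonalizations. Section 2 returns to MGS2($L$). Section 3 shows that no criterion achieves the count without recycling, and gives a lower bound that allows recycling. Section 4 answers the question on CGS left open in [7].

Several ingredients are borrowed. The error relation for a sweep goes back to Björck [4]. Our update is recursive least squares in square-root information form [3]. Counting updates by the growth of a determinant is a device from online learning [1]. Triggering reorthogonalization from a model of error propagation is familiar in the Lanczos method [13, 14].

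We assume that $+,-,\times,/$ and the square root have relative error at most $u$, with no underflow or overflow. All inner products of length $m$ use the same order of summation, and a product $Qc$ is accumulated one column at a time. The symbol $\|\cdot\|$ denotes the 2-norm, $e_j$ is a coordinate vector, and $\preceq$ is the semidefinite order. Vectors and matrices are padded with zeros when necessary.

Throughout, $\|a_j\|\le1$, and the singular values of $A$ are listed in *increasing* order. Thus $\sigma_1\le1$. An exact scaling by powers of two can put the column norms in $[1/4,1]$, and then $1/\sigma_1\le4\kappa(AD)$ for every nonsingular diagonal $D$. We set
$$\varepsilon=mu\log_2(2n).$$
The letter $C$ denotes absolute constants, $x\lesssim y$ means $x\le Cy$, and $O(y)$ is a quantity of norm at most $Cy$. Finally, $c_0>0$ is a sufficiently small absolute constant, on which the constants $C$ do not depend. No higher-order terms are neglected.

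## 1. Error analysis of MGS with recycled reorthogonalizations

### 1.1. Description of the algorithm

**Algorithm 1 (MGS2R($\tau$)).** Initially $Q$, $T$, and the index set $J$ are empty.

```
for j = 1 to n do
    (w, r) = sweep(Q, a_j);   v = w;   t = r
    for l in J do
        β = y_lᵀ r;   v = v − g_l β;   t = t + c_l β
    end for
    ρ = ‖v‖;   solve T x̄ = r;   ν̄ = 1 + x̄ᵀ x̄
    if ν̄ ≤ τ² ρ² then
        q_j = v/ρ;   column j of R is (t; ρ)
        T = [T r; 0 ρ]
    else
        (w′, c_j) = sweep(Q, v)
        q_j = w′/‖w′‖;   column j of R is (t + c_j; ‖w′‖)
        g_j = Q c_j;   solve Tᵀ y_j = x̄/ν̄;   add j to J
        reduce [T r] to [T′ 0] by Givens rotations
        T = [T′ 0; 0 1]
    end if
    Q = [Q q_j]
end for
```

The rotations combine the last column with columns $j-1,\dots,1$ in turn, so $T$ remains upper triangular. Everything is computed in working precision.

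With $k=|J|$, the cost is at most $2mn^2+6mnk+n^3/3+O(mn+n^2k)$ operations, against $2mn^2$ for MGS and $4mn^2$ for MGS2. The extra storage is $mk+O(m+n^2)$.

### 1.2. Statement of the theorem

**Theorem 1.1.** *Let $\|a_j\|\le1$ for all $j$, let $\tau\ge1$, and assume that*
$$\tau^2n^2\varepsilon\le c_0\sigma_1.\tag{1.1}$$
*Then Algorithm 1 runs to completion, and the computed factors satisfy*
$$\|I-Q^TQ\|_F\le C\tau n\varepsilon,\qquad\|(A-QR)e_j\|\le Cnu\quad(j=1,\dots,n).\tag{1.2}$$
*The number $k$ of reorthogonalized columns satisfies*
$$\sigma_1\sigma_2\cdots\sigma_k\le(3/\tau)^k.\tag{1.3}$$

In particular, $k=0$ when $\sigma_1>3/\tau$. Otherwise, if at most $p$ singular values lie below some $\delta>3/\tau$, then (1.3) gives
$$k\le p\,\frac{\log(\delta/\sigma_1)}{\log(\tau\delta/3)},$$
however many columns there are.

### 1.3. Errors in one sweep

Normalizing $w$ gives $\rho=\|w\|(1+O(mu))$ and $q=w/\rho+O(u)$. Hence $\|q\|^2=1+O(mu)$. We write $U$ for the strictly upper triangular part of $Q^TQ$.

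**Lemma 1.2.** *Let $Q$ have at most $n$ columns, normalized in this way. Assume that $\|I-Q^TQ\|_F\le1/2$ and $mnu\le c_0$. Then the computed $(w,r)=\mathrm{sweep}(Q,v)$ satisfies*
$$\|w\|^2+\|r\|^2\le1.01\|v\|^2,\qquad v=Qr+w+O(nu\|v\|),\tag{1.4}$$
$$(I+U^T)r=Q^Tv+O(\xi),\qquad Q^Tw=-Ur+O(\xi),\tag{1.5}$$
*where $\xi=mu\,\bigl(\|v\|+\min\{\|r\|_1,\ \log_2(2n)\|r\|\}\bigr)\lesssim\varepsilon\|v\|$.*

*Proof.* Write $r_i=q_i^Tv_i+\eta_i$ and $v_{i+1}=v_i-q_ir_i+\delta_i$. Then $|\eta_i|\lesssim mu\|v_i\|$ and $\|\delta_i\|\lesssim u\|v_i\|$. Expanding the square gives
$$\|v_{i+1}\|^2+r_i^2=(1+O(mu))\|v_i\|^2 .$$
Iterating, we obtain (1.4) and $\sum_i\|\delta_i\|\lesssim nu\|v\|$.

To bound the whole vector $\eta$, we express summation errors through exact partial sums, as in [9]. The summation tree has $2m-1$ nodes $\alpha$, leaves included. Let $D_\alpha$ be the diagonal projector on the indices below $\alpha$. The error at a node equals $1+\delta$ times the sum of the errors at its children, plus $\delta$ times its exact partial sum, with $|\delta|\le u$. Therefore
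$$\eta_i=\sum_\alpha\vartheta_{i\alpha}\,q_i^TD_\alpha v_i,\qquad|\vartheta_{i\alpha}|\le2u .$$
Let $N_\alpha$ be the strictly lower triangular part of $Q^TD_\alpha Q$. Since $v_i=v-\sum_{l<i}(q_lr_l-\delta_l)$, the vector with entries $q_i^TD_\alpha v_i$ equals
$$Q^TD_\alpha v-N_\alpha r+O(nu\|v\|).$$
Indeed, each $\delta_l$ contributes $Q^TD_\alpha\delta_l$ with some entries replaced by zero.

The columns of $N_\alpha$ have norm at most $\|Q\|^2$, so $\|N_\alpha r\|\lesssim\|r\|_1$. We also have the classical bound $\|N_\alpha\|\le\log_2(2n)\|Q\|^2$ (cf. [12]). To see it, bisect the index set repeatedly. This writes $N_\alpha$ as a sum of at most $\lceil\log_2n\rceil$ matrices, each made of submatrices of $Q^TD_\alpha Q$ in disjoint rows and columns. Summing over $\alpha$ gives $\|\eta\|\lesssim\xi$.

Finally,
$$r_i+(U^Tr)_i=q_i^Tv+\eta_i+\sum_{l<i}q_i^T\delta_l,$$
$$q_i^Tw=-(Ur)_i-\eta_i+(1-\|q_i\|^2)r_i+\sum_{l\ge i}q_i^T\delta_l .$$
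Bounding the contribution of each $\delta_l$ as before proves (1.5). ∎

### 1.4. Nonsingularity and the second sweep

Let $Q$ have $j-1$ columns. Suppose that $a_1,\dots,a_{j-1}$ and $a_j-v$ all lie within $O(nu)$ of its range. Then $(a_1,\dots,a_j)$ is within $\|v\|+Cn^{3/2}u$ of a matrix of rank less than $j$. If $n^{3/2}u\le c_0\sigma_1$, it follows that
$$\|v\|\ge\sigma_1/2.\tag{1.6}$$

**Lemma 1.3.** *In Lemma 1.2, suppose that $\|I-Q^TQ\|_F\le\omega$, where $\varepsilon\lesssim\omega$ and $\sqrt n\,\omega\le\sqrt{c_0}\,\sigma_1$. Suppose also that $\sigma_1/2\le\|v\|\le2$ and $\|Q^Tv\|\lesssim\omega$. Let $(w',c)=\mathrm{sweep}(Q,v)$, and let $q$ be the normalized $w'$. Then*
$$\|c\|\lesssim\omega,\qquad c=Q^Tv+O(\varepsilon+\omega^2),\qquad w'=v+O(\omega),\qquad\|Q^Tq\|\lesssim mu+\omega^2/\sigma_1 .$$

*Proof.* The first two claims follow from (1.5) and $\|U\|\le\omega$. The third follows from (1.4), and it gives $\|w'\|\ge\|v\|/2\ge\sigma_1/4$. Since $\log_2(2n)\|c\|\lesssim\sqrt n\,\omega\lesssim\|v\|$, we have $\xi\lesssim mu\|v\|$. Thus $\|Q^Tw'\|\lesssim\omega^2+mu\|v\|$, and normalization gives the last claim. ∎

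### 1.5. The induction assumption

For the rest of section 1, put $\omega=(\varepsilon\sigma_1)^{1/2}$ and $\theta=\tau n^2u$. Assumption (1.1) implies
$$\tau n\varepsilon\le\sqrt{c_0}\,\omega,\qquad\tau n\omega\le\sqrt{c_0}\,\sigma_1,\qquad\omega^2\le\omega^2/\sigma_1=\varepsilon,\qquad n\theta\le c_0.\tag{1.7}$$
Let $Q_i,U_i,T_i$ be the matrices after step $i$. Define, in exact arithmetic, the $i\times i$ matrices
$$P_i=\sum_{l\in J,\ l\le i}c_ly_l^T,\qquad F_i=U_i+P_i,\qquad S_i=F_iT_i .$$
Here $-P_i$ is the algorithm's estimate of $U_i$, and $F_i$ is the error of that estimate. The point of the proof is that $S_i$ stays small.

We assume that, for every $i<j$,
$$\|I-Q_i^TQ_i\|_F\le\omega,\qquad\|F_i\|_F\le\omega,\qquad\|c_i\|\,\|y_i\|\le\omega\ \text{ if }i\in J,\tag{1.8}$$
$$\|T_i\|_F^2\le9n,\qquad\|T_i^{-1}\|_F^2\le9n\tau^2.\tag{1.9}$$
The estimates derived below for step $j$ then hold at all earlier steps too, with the same constants. In sections 1.6–1.8, matrices without a subscript refer to step $j-1$.

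### 1.6. Errors in the correction and in the test

We have $g_l=Qc_l+O(nu\|c_l\|)$, because every partial sum in this product has norm $O(\|c_l\|)$. The computed $\beta$ equals $y_l^Tr+O(nu\|y_l\|)$. By (1.8), the product $g_l\beta$ has norm $O(\omega)$ and differs from $Qc_ly_l^Tr$ by $O(nu\omega)$. Since $n\omega\le1$, summing over $l$, and arguing likewise for $t$, gives
$$v=w-QPr+O(nu),\qquad t=r+Pr+O(nu).$$
Also $\|P\|=\|F-U\|\le2\omega$, so $Q^TQPr=Pr+O(\omega^2)$. Lemma 1.2 and (1.7) now yield
$$a_j=Qt+v+O(nu),\qquad v=w+O(\omega),\qquad\|r\|^2+\rho^2\le1.02,\tag{1.10}$$
$$Q^Tv=-Fr+O(\varepsilon).\tag{1.11}$$
The residual bound for the earlier columns gives (1.6), so Lemma 1.3 applies to $v$. In either branch the normalization is therefore well defined. The residual bound in (1.2) for column $j$ follows from (1.10) and (1.4).

Let $x=T^{-1}r$ and $\nu=1+\|x\|^2$ be the exact values. A computed triangular solve is exact for a matrix $T+\Delta T$ with $\|\Delta T\|_F\lesssim nu\|T\|_F$ [10, Chap. 8]. By (1.9), $\|T^{-1}\|\,\|\Delta T\|\lesssim\theta$. Hence $\bar x=x+O(\theta\|x\|)$ and $\bar\nu=\nu(1+O(\theta))$. Consequently
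$$\nu\le1.01\tau^2\rho^2\ \text{ if }j\notin J,\qquad\nu\ge0.999\tau^2\rho^2\ \text{ if }j\in J.\tag{1.12}$$
For $j\in J$, the same argument applied to the second solve shows that $y=y_j$ satisfies
$$T^Ty=x/\nu+f,\qquad\|f\|\lesssim\theta/\sqrt\nu,\qquad\|y\|\lesssim\tau\sqrt{n/\nu}.\tag{1.13}$$

### 1.7. A step with one sweep

If $j\notin J$, then
$$S_j=\begin{pmatrix}F&Q^Tq_j\\0&0\end{pmatrix}\begin{pmatrix}T&r\\0&\rho\end{pmatrix}=\begin{pmatrix}S&Fr+\rho Q^Tq_j\\0&0\end{pmatrix}.$$
The new column is $O(\varepsilon)$ by (1.11). The new column of $T_j^{-1}$ is $(-x;1)/\rho$, whose squared norm is at most $1.01\tau^2$ by (1.12). With (1.10), we obtain
$$\begin{aligned}\|S_j\|_F^2&\le(1+1/n)\bigl(\|S\|_F^2+C\varepsilon^2\bigr),\\ \|T_j\|_F^2&\le(1+1/n)\bigl(\|T\|_F^2+3\bigr),\\ \|T_j^{-1}\|_F^2&\le(1+1/n)\bigl(\|T^{-1}\|_F^2+3\tau^2\bigr).\end{aligned}\tag{1.14}$$
Moreover,
$$\|Q^Tq_j\|=\|S_jT_j^{-1}e_j\|\le2\tau\|S_j\|_F.\tag{1.15}$$

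### 1.8. A step with two sweeps

Let $j\in J$ and $c=c_j$. We show that (1.14) still holds. Put $s=c+Fr$. By Lemma 1.3, (1.7), and (1.11),
$$\|s\|\lesssim\varepsilon,\qquad\|Q^Tq_j\|\lesssim\varepsilon.\tag{1.16}$$
Define $B=[T\ \ r]=T[I\ \ x]$, $\tilde S=[S\ \ s]$, and $z=(x;-1)$. Then $\|z\|^2=\nu$ and $\tilde Sz=Fr-s=-c$. In particular $\|c\|\le\sqrt\nu\,\|\tilde S\|_F$, so (1.13) gives
$$\|c\|\,\|y\|\lesssim\tau\sqrt n\,(\|S\|_F+\varepsilon).\tag{1.17}$$
From $FB=[S\ \ \ s-c]$ and (1.13), we obtain the key identity
$$(F+cy^T)B=\tilde S\Bigl(I-\frac{zz^T}{\nu}\Bigr)+[\,cf^T\ \ d\,],\qquad d=(f^Tx)\,c .$$
Up to rounding errors, recycling thus applies an orthogonal projection to $\tilde S$.

We have $\|cf^T\|_F\lesssim\theta\|\tilde S\|_F$ and $\|d\|\lesssim\theta\omega\le nu\le\varepsilon$. The last column of the projected matrix is $s-c/\nu$. Since $\nu\ge1$,
$$\begin{aligned}\bigl\|\tilde S(I-zz^T/\nu)+[\,0\ \ d\,]\bigr\|_F^2&=\|\tilde S\|_F^2-\|c\|^2/\nu+2d^T(s-c/\nu)+\|d\|^2\\&\le\|\tilde S\|_F^2+2\|d\|\,\|s\|+2\|d\|^2 .\end{aligned}$$
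It follows that
$$\|(F+cy^T)B\|_F^2\le(1+C\theta)\bigl(\|S\|_F^2+C\varepsilon^2\bigr).\tag{1.18}$$

The Givens reduction satisfies $[T'\ \ 0]=(B+\Delta B)\Theta$, with $\Theta$ exactly orthogonal and $\|\Delta B\|_F\lesssim nu\|B\|_F$ [10, Chap. 19]. As $BB^T\succeq TT^T$, (1.9) gives $\|\Delta B^Tb\|\lesssim\theta\|B^Tb\|$ for every vector $b$. Therefore
$$(1-C\theta)BB^T\preceq T'T'^T\preceq(1+C\theta)BB^T.\tag{1.19}$$
Now $T_j=\mathrm{diag}(T',1)$, and
$$\|S_j\|_F^2=\|(F+cy^T)T'\|_F^2+\|Q^Tq_j\|^2 .$$
Since $n\theta\le c_0$, relations (1.16), (1.18), and (1.19) give the first line of (1.14). The other two follow by taking traces in (1.19) and in its inverse.

### 1.9. End of the induction

Iterating (1.14) and using $(1+1/n)^n<3$, we obtain (1.9) for $i=j$, together with $\|S_j\|_F\lesssim\sqrt n\,\varepsilon$. Hence
$$\|F_j\|_F\le\|S_j\|_F\|T_j^{-1}\|\lesssim\tau n\varepsilon .$$
For $j\in J$, (1.17) gives $\|c_j\|\,\|y_j\|\lesssim\tau n\varepsilon$. By (1.15) and (1.16), every column of $U_j$ has norm $O(\tau\sqrt n\,\varepsilon)$, so $\|I-Q_j^TQ_j\|_F\lesssim\tau n\varepsilon$.

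By (1.7), $C\tau n\varepsilon\le C\sqrt{c_0}\,\omega\le\omega$. Thus (1.8) holds for $i=j$, and (1.2) is proved.

### 1.10. Bound for the number of reorthogonalizations

Write $r^{(j)}$ and $\rho_j$ for $r$ and $\rho$ at step $j$. Let $\hat R$ be the upper triangular matrix with columns $b_j=r^{(j)}+\rho_je_j$. By (1.4), (1.10), and Lemma 1.3, we have $a_j=Qb_j+O(\omega)$ in both branches. Thus $\|A-Q\hat R\|\lesssim\sqrt n\,\omega$, and (1.7) gives
$$\sigma_i(\hat R)\ge0.99\,\sigma_i\qquad(i=1,\dots,n).\tag{1.20}$$

We first bound $\det(T_nT_n^T)$ from below. A step $j\notin J$ multiplies $\det(TT^T)$ by $\rho_j^2$. For $j\in J$, we have $\det(BB^T)=\nu\det(TT^T)$. By (1.12) and (1.19), such a step multiplies the determinant by at least $0.99\tau^2\rho_j^2$. Hence
$$\det(T_nT_n^T)\ge(0.99\tau^2)^k\det(\hat R)^2.\tag{1.21}$$

For an upper bound, repeated use of (1.19) gives $T_nT_n^T\preceq(1+C\theta)^kH$, where
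$$H=\sum_{j\notin J}b_jb_j^T+\sum_{j\in J}\bigl(r^{(j)}r^{(j)T}+e_je_j^T\bigr).$$
Let $E$ have the columns $e_j$, $j\in J$. Let $W$ be diagonal, with entries $\sqrt2$ on $J$ and $1$ elsewhere. Since $r^{(j)}r^{(j)T}\preceq2b_jb_j^T+2\rho_j^2e_je_j^T$ and $\rho_j^2\le1.02$,
$$H\preceq\hat RW^2\hat R^T+3.04\,EE^T .$$
By (1.20), the $i$th largest singular value of $V=W^{-1}\hat R^{-1}E$ is at most $1/(0.99\sigma_i)$. Therefore
$$\det H\le2^k\det(\hat R)^2\det(I_k+3.04\,V^TV)\le\det(\hat R)^2\prod_{i=1}^k\frac{2\sigma_i^2+6.21}{\sigma_i^2}.$$
The mean of $\sigma_1^2,\dots,\sigma_k^2$ is at most $\|A\|_F^2/n\le1$. By the arithmetic–geometric mean inequality, the product of the numerators is at most $8.21^k$. Using $(1+C\theta)^n\le1.01$ and (1.21), we conclude that
$$\prod_{i=1}^k\sigma_i^2\le\Bigl(\frac{1.01\cdot8.21}{0.99\,\tau^2}\Bigr)^k\le\Bigl(\frac9{\tau^2}\Bigr)^k .$$
This is (1.3), and Theorem 1.1 is proved. ∎

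## 2. Link with the L-criterion

Lemmas 1.2 and 1.3 also sharpen the theorem of [7] for the original algorithms. For $0\le L\le1$, put $\Gamma=1+L+\dots+L^{n-1}$. Then $\Gamma\le n$, and $\Gamma\le1/(1-L)$ when $L<1$.

**Theorem 2.1.** *Let $\|a_j\|\le1$ and $0\le L\le1$. Run MGS with a second sweep on at least those columns that fail the test $\|r\|_1\le L\|w\|$. If $\Gamma mnu\le c_0\sigma_1$, then*
$$\|I-Q^TQ\|_F\le C\,\Gamma m\sqrt n\,u .$$
*For MGS2 one may take $\Gamma=1$.*

*Proof.* Put $\omega=(\Gamma mu\sigma_1)^{1/2}$. Then
$$\varepsilon\lesssim\Gamma m\sqrt n\,u\le\sqrt{c_0}\,\omega,\qquad\sqrt n\,\omega\le\sqrt{c_0}\,\sigma_1 .$$
Assume that $\|I-Q_{j-1}^TQ_{j-1}\|_F\le\omega$, and write $\lambda_i=\|Q_{i-1}^Tq_i\|$. By (1.4)–(1.6), Lemma 1.3 applies to the result $w$ of the first sweep. A second sweep therefore gives $\lambda_j\lesssim\Gamma mu$.

If there is no second sweep, let $\rho$ be the computed norm of $w$. Then $\|r\|_1\le L'\rho$, with $L'=L(1+Cmu)$. By (1.4), $\|a_j\|\lesssim\rho$, so $\xi\lesssim mu\rho$. Since $\|Ur\|\le\|r\|_1\max_{i<j}\lambda_i$, relation (1.5) gives
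$$\lambda_j\le L'\max_{i<j}\lambda_i+Cmu.\tag{2.1}$$
Together, the two cases yield
$$\lambda_j\le Cmu\Bigl(\Gamma\max(1,L')^j+\sum_{i=0}^{j-1}L'^{\,i}\Bigr)\lesssim\Gamma mu,$$
because $(1+Cmu)^n\le2$. Hence $\|I-Q_j^TQ_j\|_F\le C\Gamma m\sqrt n\,u\le\omega$, which closes the induction. ∎

The proof also covers the square-root-free form of [7]. In terms of exactly normalized vectors, that form adds only $O(mu|r_i|)$ to $\eta_i$, so Lemma 1.2 is unchanged.

## 3. Limits on saving reorthogonalizations

### 3.1. Necessity of recycling

We show that (1.3) cannot be obtained by merely choosing better columns to sweep twice. In this subsection the arithmetic is binary with rounding to nearest, and the errors are those actually committed.

Let $m=n\ge3$. Let $\gamma$ and $h$ be powers of two with $\gamma^2n\le1$ and $u/4\le h^2\le u/2$. Define $A(n,\gamma)$ by
$$2a_1=e_1+he_2,\qquad2a_2=-he_1+e_2,\qquad2a_j=e_j-\gamma\Bigl(e_1+\sum_{3\le i<j}e_i\Bigr)\quad(j\ge3).$$
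Its columns have norms in $[1/2,1]$.

**Theorem 3.1.** *(i) The matrix $A(n,\gamma)$ has $\sigma_1\ge\frac12\exp(-\gamma n)$ and $\sigma_2\ge\frac12$. If $\tau>6$ and (1.1) holds, Algorithm 1 reorthogonalizes at most $\gamma n/\ln(\tau/6)$ columns.*

*(ii) Let $\varepsilon\le\omega\le c_0\gamma$ and $n\omega^2\le c_0u$. Suppose that MGS, with a second sweep on an arbitrary set of columns of $A(n,\gamma)$, returns $\|I-Q^TQ\|_F\le\omega$. Then this set has at least*
$$n-2-\frac2\gamma\ln\frac{17\sqrt n\,\omega}{u}$$
*elements.*

*Proof.* (i) We have $2A=A_0\,\mathrm{diag}(\Omega,I)$, where $\Omega$ is $\sqrt{1+h^2}$ times a plane rotation. Up to a symmetric permutation, $A_0=\mathrm{diag}(1,M)$, where $M$ is unit upper triangular with all entries above the diagonal equal to $-\gamma$.

The inverse of $M$ is nonnegative, with row and column sums at most $(1+\gamma)^n$. This bounds $\sigma_1$. If the entries of $x$ sum to zero, then $x^TMx=(1+\gamma/2)\|x\|^2$. This bounds $\sigma_2$. The count follows from (1.3).

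(ii) The factor $1/2$ does not affect $Q$, so we drop it. As $\mathrm{fl}(1+h^2)=1$, we get $q_1=e_1+he_2$ and $q_2=-he_1+e_2$, with one sweep or two.

For $j\ge3$, the matrix $Q_{j-1}$ vanishes below row $j-1$, and its leading square block has singular values at least $1/2$. Entry $j$ of the vector being swept stays equal to $1$. Write $q_j=(z_j;d_j;0)$ with $z_j\in\mathbb R^{j-1}$. Then
$$\|z_j\|\le2\|Q_{j-1}^Tq_j\|\le2\omega .$$
Both $d_j$ and the normalizing factor are therefore $1+O(\omega)$. Let $\zeta_j$ be the first entry of $q_j$.

Suppose that column $j$ is swept twice. The assumptions imply $n^2u\le c_0$, so Lemma 1.2 applies. The first sweep gives $(w_0;1;0)$ with $\|w_0\|\lesssim\omega$. In the second sweep the entry $1$ is multiplied only by zeros, so the first $j-1$ entries evolve as in the sweep of $(w_0;0;0)$. A second use of Lemma 1.2 gives $|\zeta_j|\lesssim\omega^2$.

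Suppose now that column $j$ is swept once. The first two projections are exact, with $r_1=-\gamma$ and $r_2=\gamma h$. They replace the leading entries $(-\gamma,0)$ by $(\gamma h^2,0)$. For $3\le i<j$, entry $i$ of $v_i$ is still $-\gamma$, so
$$r_i=-\gamma+O(\omega)=-\gamma(1+O(c_0)).$$
The first entry of $w$ is the sum $\gamma h^2-\sum_{3\le i<j}r_i\zeta_i$, with a relative error $O(nu)$ in each term.

Let $\sum'$ run over the columns $i\ge3$ that are swept once. By induction their $\zeta_i$ are positive, and
$$\zeta_j\ge0.8\gamma\Bigl(h^2+{\sum_{i<j}}'\zeta_i\Bigr)-C\gamma n\omega^2\ge0.8\gamma\Bigl(\frac{h^2}2+{\sum_{i<j}}'\zeta_i\Bigr).$$
If there are $N$ such columns, then
$$\frac{h^2}2(1+0.8\gamma)^N\le\frac{h^2}2+{\sum_i}'\zeta_i\le\frac{h^2}2+2\sqrt n\,\omega .$$
Thus $(1+0.8\gamma)^N\le17\sqrt n\,\omega/u$. Since $\ln(1+0.8\gamma)\ge\gamma/2$, the result follows. ∎

For example, fix $\lambda>10$, take $\tau=n$, and choose $\lambda\ln n\le\gamma n\le2\lambda\ln n$. The condition number is then at most polynomial in $n$. Let $n$ be large, and then let $u$ be sufficiently small. Algorithm 1 reaches $\|I-Q^TQ\|_F\le n^4u$ with at most $3\lambda$ second sweeps. Without recycling, the same accuracy requires at least $(1-10/\lambda)n$ of them, even if they are chosen with full knowledge of $A$. The choice $\lambda=1000$ gives the 99% quoted in the abstract.

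### 3.2. Sharpness of the count

Call a deterministic algorithm a *sweep method* if step $j$ has the following form.

1. It computes $(w,r)=\mathrm{sweep}(Q_{j-1},a_j)$.
2. It subtracts from $w$ a linear combination of previously stored vectors, obtaining $v$.
3. It either sets $q_j=v/\|v\|$ or reorthogonalizes, by any procedure whatever. The column $q_j$ is then final.

The coefficients in item 2 and the decision in item 3 may depend on $A$, $u$, everything computed in earlier steps, $r$, and the computed norms of $w$ and $v$. They use no other information on $w$ or $v$. In the absence of rounding errors, $q_j$ and the vectors stored at step $j$ must lie in $\mathrm{span}(a_1,\dots,a_j)$.

The method is *$\Lambda$-reliable* on $A$ if $\|I-Q^TQ\|\le\Lambda u$ for all choices of relative errors of size at most $u$. Under (1.1), Algorithm 1 is such a method, with $\Lambda=C\tau mn\log_2(2n)$.

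**Theorem 3.2.** *Let $0<s_1\le\dots\le s_{n-1}\le1/2$, $\Lambda\ge1$, and $1\le k<n$ satisfy $s_1\cdots s_k\le(10\Lambda)^{-k}$. There is a real $n\times n$ matrix $A$, with column norms in $[1/2,1]$, that has the following properties.*

*(i) For every $i<n$, the product $\sigma_1\cdots\sigma_i$ is within a factor $\sqrt{n+1}$ of $s_1\cdots s_i$.*

*(ii) For all sufficiently small $u$, every sweep method that is $\Lambda$-reliable on $A$ reorthogonalizes at least $k$ columns in the run without rounding errors.*

*Proof.* Put $g=(s_1\cdots s_k)^{1/k}$. By the geometric mean decomposition [11], there is a real upper triangular matrix $G$ with singular values $s_1,\dots,s_k$ and all diagonal entries equal to $g$. Let $\mathbf 1$ denote a vector of ones, let $V$ be orthogonal with $Ve_1=\mathbf 1/\sqrt n$, and set
$$A=V\,\mathrm{diag}\bigl(\tfrac12,G,s_{k+1},\dots,s_{n-1}\bigr)\begin{pmatrix}1&\mathbf 1^T\\0&I\end{pmatrix}.$$
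The singular values of the last factor equal $1$, except for a pair $\mu^{\pm1}$ with $\mu^2+\mu^{-2}=n+1$. Taking smallest singular values of $i$th exterior powers proves (i).

In the rest of the proof, constants may depend on $A$ and $\Lambda$, but not on the method. Suppose that, in the error-free run, some column $j\in\{2,\dots,k+1\}$ is not reorthogonalized. Write $Q=Q_{j-1}$. Reliability gives
$$q_1=\pm Ve_1+O(u),\qquad|r_1|=\tfrac12+O(u),\qquad Q^Tw=O(u),\qquad Q^Tv=O(u\|v\|).$$
The components of $w$ and $v$ orthogonal to the range of $Q$ have norm $g$. Hence both vectors have norm $g+O(u^2)$.

Put $z=Q(Q^TQ)^{-1}e_1=q_1+O(u)$. Consider a second run, identical up to the product $q_1r_1$ at step $j$. There, entry $i$ suffers the relative error $(u/2)z_i/(q_1)_i$, which is admissible for small $u$. The swept vector changes by $-(u/2)r_1z$.

Since $q_i^Tz=0$ for $2\le i<j$, the coefficients $r$ do not change. The same shift changes $\|w\|^2$ and $\|v\|^2$ by only $O(u^2)$, which we cancel by admissible errors in the square roots. All other operations are exact.

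The method thus sees the same data, subtracts the same combination, and makes the same decision. But $q_1^Tq_j$ changes in modulus by
$$\frac{u|r_1|}{2\|v\|}=\frac{(1+O(u))\,u}{4g}>2\Lambda u .$$
One of the two runs contradicts reliability. ∎

Thus, within this class, the threshold $3/\tau$ in (1.3) can be lowered by at most a polynomial factor in the dimensions if (1.2) is to be kept.

## 4. Does the L-criterion work for CGS?

A classical sweep computes $r=Q^Tv$ and $w=v-Qr$. The experiments in [7] suggested that the $L$-criterion is also robust with these sweeps. The argument of section 2 proves it.

**Theorem 4.1.** *Let $\|a_j\|\le1$ and $0\le L\le1$. Run CGS with a second classical sweep on at least those columns that fail the test $\|r\|_1\le L\|w\|$. If $\Gamma mn^2u\le c_0\sigma_1$, then $\|I-Q^TQ\|_F\le C\,\Gamma mnu$.*

*Proof.* Take $\omega$ and the induction assumption as in Theorem 2.1. The summation argument of Lemma 1.2, with every $v_i$ equal to $v$, gives $r=Q^Tv+O(mu\|v\|)$. Also $w=v-Qr+O(nu\|v\|)$. Since $\omega$ is small, (1.4) holds, and
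$$Q^Tw=-(U+U^T)r+O(mu\|v\|).$$
These relations give (1.6) and Lemma 1.3 by the same proofs.

Now define $\lambda_i=\|Q_{i-1}^Tq_i\|_\infty$. Every entry of $U+U^T$ is bounded in modulus by $\max_{i<j}\lambda_i$. Hence (2.1) holds after one sweep, and $\lambda_j\lesssim\Gamma mu$ after two. As before, $\lambda_j\lesssim\Gamma mu$ in all cases. Therefore
$$\|I-Q_j^TQ_j\|_F\le C\,\Gamma mnu\le C\sqrt{c_0}\,\omega\le\omega,$$
which closes the induction. ∎

## Conclusion

For matrices satisfying (1.1), recycling the second sweeps of MGS gives a loss of orthogonality independent of the condition number, with a number of reorthogonalizations controlled by the small singular values. No selection criterion alone has this property. When $k\ll n\ll m$, the operation count is asymptotically that of plain MGS. When $k$ is comparable to $n$, it can exceed that of MGS2, and Theorem 2.1 gives the better guarantee.

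We have not evaluated the absolute constants or tested the algorithm numerically. Two questions remain open: closing the polynomial gap between Theorems 1.1 and 3.2, and proving a count for CGS.
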